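# Nonparametric Inference after Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased confidence bands are designed to be used with a cross-validated tuning parameter, but their theory treats that parameter as fixed. We determine what it costs to use the data twice. For the debiased kernel density estimator on the line, we find the leading term of the coverage error. It has order $n^{-1/5}\log n$ for the bootstrap band, and order $n^{-1/5}$ for the robust bias-corrected interval, whose error at a fixed bandwidth is $O(n^{-4/5})$. The term is caused by selection and has an explicit constant. For regression, we prove a finite-sample theorem for general families of linear smoothers with local sample size $m$. Up to logarithms, cross-validation changes coverage by at most $\sqrt{m/n}$, even conditionally on the selected candidate. The risk curve may be flat or have ties, and the selected estimator need not be close to any fixed one. This gives honest, uncorrected inference after cross-validating a bandwidth or a number of bins.

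## 1. Introduction

A nonparametric confidence band requires a choice of the amount of smoothing, and this choice is commonly made by cross-validation on the same data. Two difficulties follow. The selected estimator has a bias as large as its standard deviation. In addition, the selection depends on the noise that the band is supposed to bound.

Debiasing addresses the first difficulty. Calonico, Cattaneo and Farrell (2018) showed that a debiased kernel estimator, at a deterministic bandwidth of the usual order, gives intervals with coverage error $O(n^{-4/5})$. Cheng and Chen (2019) bootstrapped this estimator to obtain simultaneous bands, and recommended cross-validation. Their theorems also concern deterministic bandwidths. A remark in their Section 4.2 substitutes the cross-validated bandwidth into a bound that holds for each fixed bandwidth. That step does not account for the dependence between the bandwidth and the data.

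There are two standard ways to handle this dependence. One is to show that the selected estimator is close to a fixed one. This gives no sharp coverage error, and it is unavailable when different candidates have nearly equal risk. The other is to make the band simultaneous over all candidates, which widens it. In this paper we analyze the dependence directly.

*Main Contributions.*

- We find the leading coverage error of the cross-validated density band and interval (Theorem 1). With the Gaussian kernel and the default debiasing, both undercover.
- We bound the effect of any selection rule on coverage by the probability that one observation can change the selection (Theorem 2). This inequality needs no moment assumptions or Gaussian approximation.
- We show that for cross-validation this probability is at most about $n^{-1/2}$, whatever the shape of the risk curve (Theorem 3).
- We deduce that uncorrected regression bands are valid conditionally on the selection, uniformly over Hölder classes (Theorem 4 and Corollary 5).

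*Related Work.* Hall and Marron (1987) showed that the cross-validated bandwidth has relative error of order $n^{-1/10}$. Neumann (1995), Hall and Kang (2001) and Imai and Nishiyama (2022) studied higher-order pointwise inference with plug-in and related pilot-based bandwidths. Higher-order results for maxima, such as Koike (2026), do not involve selection. To our knowledge, the leading coverage error under cross-validation was not known for intervals or for bands.

Inference that is simultaneous over tuning parameters appears in Chernozhukov, Chetverikov and Kato (2014), Armstrong and Kolesár (2018) and Kang (2021). Markovic, Xia and Taylor (2017) adjust for cross-validation by conditioning. Zrnic and Jordan (2023) obtain stability by randomizing the selector, and Chen, Syrgkanis and Austern (2022) use stability to avoid sample splitting. We prove that ordinary cross-validation already has the stability needed here.

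Theorem 2 combines a swapping argument in the style of Chatterjee (2008) with Kane's (2014) argument for the sensitivity of an intersection of half-spaces. The proof of Theorem 3 is related to excess optimism (Tibshirani and Rosset, 2019) and to the study of near-optimal states in Chatterjee (2014).

*Outline.* Section 2 defines the estimators and Section 3 the bands. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2. Debiased Estimator and Cross-Validation

### 2.1 Kernel Density Estimator

Let $X_1,\dots,X_n$ be IID with density $p$ on $\mathbb R$. Write $f_h=f(\cdot/h)/h$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb R)$. For a kernel $K$, put $c_K=\int x^2K(x)\,dx$. The debiased KDE with parameter $\tau>0$ is

$$
\hat p_{\tau,h}(x)=\frac1{nh}\sum_{i=1}^nM_\tau\Big(\frac{x-X_i}h\Big),\qquad M_\tau(x)=K(x)-\tfrac12c_K\tau^3K''(\tau x).
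$$

The bandwidth $\hat h$ minimizes the least squares cross-validation criterion of the ordinary KDE,

$$
{\sf CV}(h)=\frac1{n^2}\sum_{i,j}(K*K)_h(X_i-X_j)-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j),
$$

over $\mathcal H_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$. It estimates

$$
h_0=\Big(\frac{\|K\|_2^2}{c_K^2\|p''\|_2^2\,n}\Big)^{1/5}.
$$

### 2.2 Local Polynomial Regression and Other Linear Smoothers

Let $Y_i=r(x_i)+\epsilon_i$. The design points lie in any space and are fixed or conditioned upon. Each candidate $\lambda$ in a finite set $\Lambda$ has an $n\times n$ prediction matrix $H_\lambda$ and a nonrandom penalty $\pi_\lambda$. We select

$$
\hat\lambda=\arg\min_{\lambda\in\Lambda}\ \|Y-H_\lambda Y\|_2^2+\pi_\lambda,
$$

breaking ties by a fixed order. This covers leave-one-out cross-validation, $V$-fold cross-validation with given folds, and Mallows' criterion with known variance.

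The band is centered at a linear estimator $\tilde r_\lambda(x)=\sum_i\ell_{\lambda,i}(x)Y_i$, typically a debiased version of the cross-validated smoother. Our two examples use $x_i=i/n$ and leave-one-out cross-validation.

**Example 1 (bandwidth).** Let $K$ be an even Lipschitz probability density supported on $[-1,1]$. Cross-validate the local linear smoother $\hat r_h$ over a grid in $\mathcal H_n$ whose consecutive ratios are at least $1+1/\log n$. Center the band at
$$\tilde r_h=\hat r_h-\tfrac12c_Kh^2\hat r^{(2)}_{h/\tau},$$
where $\hat r^{(2)}$ is the local cubic estimator of $r''$. This is the estimator used by Cheng and Chen (2019).

**Example 2 (number of bins).** Divide $[0,1]$ into $k$ equal bins and fit a line in each. Cross-validate over all integers $k$ with $1/k\in\mathcal H_n$. Center the band at the quadratic fit on the selected bins, a bias correction of the kind studied by Cattaneo, Farrell and Feng (2020). Even the fits with $k$ and $k+1$ bins differ to first order, so convergence of $\hat k$ in ratio would not suffice to justify the band.

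## 3. Confidence Bands

### 3.1 Inference for Density Function

The procedure of Cheng and Chen (2019) is as follows.

1. Compute $\hat h$ and $\hat p_{\tau,\hat h}$.
2. Resample the data with replacement, keeping $\hat h$ fixed. Let $\hat t$ be the conditional $(1-\alpha)$ quantile of $\|\hat p^*_{\tau,\hat h}-\hat p_{\tau,\hat h}\|_\infty$.
3. Output $\hat C(x)=[\hat p_{\tau,\hat h}(x)\pm\hat t\,]$.

At a single point, the robust bias-corrected interval is

$$
\hat I(x)=\Big[\hat p_{\tau,\hat h}(x)\pm z\,\hat\sigma_{\hat h}(x)\big/\sqrt{n\hat h}\Big].
$$

Here $z$ is the standard normal $(1-\alpha/2)$ quantile, and $\hat\sigma_h^2(x)$ is the empirical variance of $h^{-1/2}M_\tau((x-X_i)/h)$.

### 3.2 Inference for Regression Function

Let $\mathbb D$ be the set of points to be covered. It may be a single point. We use the wild bootstrap.

1. Compute $\hat\lambda$ and the residuals $\hat\epsilon=Y-H_{\hat\lambda}Y$.
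2. With independent standard normal $\xi_i$, let $\hat s$ be the conditional $(1-\alpha)$ quantile of $\sup_{x\in\mathbb D}|\sum_i\ell_{\hat\lambda,i}(x)\hat\epsilon_i\xi_i|$.
3. Output $\hat C^R(x)=[\tilde r_{\hat\lambda}(x)\pm\hat s]$.

## 4. Theoretical Analysis

### 4.1 Kernel Density Estimator

**Assumptions.**

- **(K)** $K$ is even and infinitely differentiable, $\int K=1$ and $c_K\neq0$. For some $c>0$, $K$ and each of its derivatives are $O(e^{-cx^2})$.
- **(P)** $p$ has compact support and four continuous derivatives on $\mathbb R$.

The Gaussian kernel satisfies (K). No condition is placed on the number or shape of the modes of $p$.

For a kernel $f$, put $\dot f(x)=-(xf(x))'$, so that $\partial f_h/\partial\log h=(\dot f)_h$. Define

$$
\Gamma=K*K-2K,\qquad \kappa_\tau=\frac{\langle M_\tau,\ddot\Gamma*M_\tau\rangle}{5\,\|K\|_2^2\,\|M_\tau\|_2^2}.
$$

Let $\varphi$ be the standard normal density.

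**Theorem 1 (Coverage error after cross-validation).** *Assume (K) and (P). Fix $\tau>0$ and $\alpha\in(0,1)$.*

*(i) The band satisfies*
$$
P\big(p(x)\in\hat C(x)\ \forall x\big)=1-\alpha-\Big\{2\kappa_\tau\|p\|_\infty(1-\alpha)\log\frac1{1-\alpha}+o(1)\Big\}\,h_0\log\frac1{h_0}.
$$

*(ii) If $p(x)>0$, then*
$$
P\big(p(x)\in\hat I(x)\big)=1-\alpha-\{2\kappa_\tau\,p(x)\,z\varphi(z)+o(1)\}\,h_0 .
$$

*(iii) If $\hat h$ is instead computed from an independent sample of size $n$, the coverage error of the band is $O(n^{-1/4})$.*

By (iii), the term of order $n^{-1/5}\log n$ in (i) is due to the reuse of the data. By (ii), the fixed-bandwidth rate $n^{-4/5}$ deteriorates to $n^{-1/5}$ whenever $\kappa_\tau\ne0$.

*Remark 1.* For the Gaussian kernel, the Fourier transforms of $\ddot\Gamma$ and $M_\tau$ are
$$
4(\omega^4-\omega^2)e^{-\omega^2}+(4\omega^2-2\omega^4)e^{-\omega^2/2}
\quad\text{and}\quad
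e^{-\omega^2/2}+\tfrac12\omega^2e^{-\omega^2/(2\tau^2)}.
$$
Parseval's identity gives
$$
\kappa_1=\sqrt\pi\Big(\frac{29}{1080\sqrt2}+\frac{688}{3645}\sqrt{\frac23}\Big)\approx0.307 .
$$
Thus the default choice $\tau=1$ undercovers. The same calculation gives $\kappa_{\sqrt2}<0$. Some intermediate value, numerically $\tau\approx1.39$, therefore removes the leading term for every $p$ and $\alpha$.

*Remark 2.* To leading order, cross-validation acts as if it multiplied the standard error at $x$ by $1+\kappa_\tau p(x)h_0$. Multiplying $\hat t$ by $1+\kappa_\tau\hat h\|\hat p_{\tau,\hat h}\|_\infty$ removes the leading term in (i).

### 4.2 Linear Smoothers

We begin with an inequality for arbitrary selection rules. Let $Z=(Z_1,\dots,Z_n)$, $n\ge2$, have independent coordinates. Let $Z'$ be an independent copy, and let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$. The *instability* of a selector $\hat\lambda=\hat\lambda(Z)\in\Lambda$ is

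$$
\iota=P\big(\hat\lambda(Z^{(i)})\ne\hat\lambda(Z)\text{ for some }i\big).
$$

**Theorem 2 (Decoupling).** *For each $\lambda$, let $\mathcal A_\lambda$ be an intersection of at most $J$ sets of the form $\{z:\sum_{i\in E}f_i(z_i)\le c\}$, with measurable $f_i$ and $|E|\le m$. Put ${\sf cov}(\lambda)=P(Z\in\mathcal A_\lambda)$. Then*
$$
\mathbb E\big|P(Z\in\mathcal A_{\hat\lambda}\mid\hat\lambda)-{\sf cov}(\hat\lambda)\big|
\le\Big\{\pi\sqrt{2m\log(J+1)}+\log(J+1)\log n+2\Big\}\,\iota .
$$

To bound the instability of cross-validation, put $A_\lambda=H_\lambda^TH_\lambda-H_\lambda-H_\lambda^T$ and $\mathbf r=(r(x_i))_{i\le n}$. The assumptions below involve a local sample size $m$ and a slack factor $\beta$ satisfying

$$
\beta\ge\log n,\qquad \min(m,n/m)\ge\beta^{20}.
$$

In our examples, $\beta$ is a power of $\log n$.

**Assumptions.** Fix constants $a,c_0,C_0>0$. We require $|\Lambda|\le n^a$ and the following, for all candidates.

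- **(R)** The errors are independent and centered, with variances at least $c_0$ and sub-Gaussian norms at most $C_0$.
- **(L)** The entries of $H_\lambda$ are at most $\beta/m$ in absolute value. Its absolute row and column sums are at most $\beta$.
- **(B)** $\|\mathbf r-H_\lambda\mathbf r\|_\infty\le\beta/\sqrt m$.
- **(S)** $\|A_\lambda-A_{\lambda'}\|_F^2\ge n/(\beta m)$ whenever $\lambda\ne\lambda'$.
- **(W)** $|\mathbb D|\le n^a$. For each $x\in\mathbb D$, the weights $\ell_{\lambda,i}(x)$ sum to one and are at most $\beta/m$ in absolute value. At most $\beta m$ of them are nonzero.

(L) and (W) describe local averaging. (B) allows the bias of the cross-validated smoothers to exceed their standard deviation by the slack factor.

(S) says that tuning is global: different candidates differ over much of the design. It excludes candidates that differ only near one point. Choosing between those is a low-dimensional model selection problem, where naive intervals can fail (Leeb and Pötscher, 2005).

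None of the assumptions requires the risks of the candidates to be different.

**Theorem 3 (Cross-validation is stable).** *Under (R), (L), (B) and (S),*
$$\iota\le C\beta^9n^{-1/2},$$
*where $C$ depends only on $a,c_0,C_0$.*

**Theorem 4 (Confidence bands after cross-validation).** *Assume (R), (L), (B), (S) and (W).*

*(i) Give each candidate a band centered at $\tilde r_\lambda$, with arbitrary nonrandom widths. Let ${\sf cov}(\lambda)$ be its probability of covering $r$ on $\mathbb D$. Then*
$$
\mathbb E\big|P(\text{the selected band covers }r\mid\hat\lambda)-{\sf cov}(\hat\lambda)\big|\le C\beta^{10}\sqrt{m/n}.
$$

*(ii) Let $b_n=\sqrt m\max_{\lambda,x}|\mathbb E\tilde r_\lambda(x)-r(x)|$. Then*
$$
\mathbb E\big|P\big(r(x)\in\hat C^R(x)\ \forall x\in\mathbb D\mid\hat\lambda\big)-(1-\alpha)\big|
\le C\beta^{C}\big(\sqrt{m/n}+m^{-1/6}+b_n\big).
$$

*The constants depend only on $a,c_0,C_0$ and $\alpha$.*

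In (ii), only the first term comes from selection. The other two come from the bootstrap and the bias, and also appear for a fixed candidate.

**Corollary 5 (Honest inference).** *Assume (R), and fix $\delta_0\in(0,1]$ and $L_0>0$. Let $\mathbb D$ be a compact subinterval of $(0,1)$, possibly a point. In Examples 1 and 2, the left side of Theorem 4(ii) is*
$$
O\big(n^{-\min(\delta_0,1/2)/5}\log^Cn\big),
$$
*uniformly over all $r$ such that $\|r''\|_\infty\le L_0$ and $r''$ is $\delta_0$-Hölder with constant $L_0$.*

This class contains linear and nearly linear functions, for which the usual asymptotics of cross-validation do not apply.

*Remark 3.* Theorem 2 is sharp up to logarithms. Take standard normal $Z_i$, $\hat\lambda={\rm sign}(\sum_iZ_i)$ and $\mathcal A_\lambda=\{\lambda\sum_{i\le m}z_i\le0\}$. The left side equals $\pi^{-1}\arcsin\sqrt{m/n}$, while $\iota=O(\sqrt{\log n/n})$.

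## 5. Discussion

Under our assumptions, cross-validation needs no correction to first order. In the density problem, it is nevertheless the dominant source of coverage error whenever $\kappa_\tau\ne0$. We close with the limits of these results.

- **Dimension.** Theorems 2–4 hold in any dimension. Theorem 1 is proved only on the line, because it uses a one-dimensional strong approximation.
- **Bias.** Corollary 5 relies on the upper limit of the search range. It does not claim adaptation to unknown smoothness, which is impossible in general (Low, 1997).
- **Other procedures.** The regression results concern finite candidate sets and the wild bootstrap. We have not treated the paired bootstrap or optimized the powers of $\beta$.

## Appendix A. Proofs for the kernel density estimator

Write $M=M_\tau$, $\kappa=\kappa_\tau$, $\bar p=\|p\|_\infty$, $L=\log(1/h_0)$ and $\theta=-\log(1-\alpha)$. We parametrize $h=h_0e^\lambda$, and a dot denotes $\partial/\partial\lambda$.

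The symbol $\tilde O$ hides powers of $L$. "With high probability" (whp) means with probability $1-O(h_0^a)$ for any prescribed $a$, with constants depending on $a$. Estimates are uniform in $|\lambda|\le1$ and in $\alpha$ in compact subsets of $(0,1)$.

Suprema of smooth linear or quadratic Gaussian forms are bounded by Sobolev's inequality on unit cells in $(\lambda,x/h_0)$ and the equivalence of Gaussian moments. This costs only powers of $L$.

### A.1 The Gaussian model

Let $F$ be the distribution function of $p$, let $\mathbb B$ be a Brownian bridge, and put $G(f)=\int f\,d(\mathbb B\circ F)$. Then $G$ is the isonormal process on $L^2(P)$ modulo constants, with inner product $\langle f,g\rangle_P={\sf Cov}(f(X_1),g(X_1))$.

Multiply $M$ and $\dot\Gamma$ by a smooth even cutoff that equals one on $[-L^{3/4}/20,L^{3/4}/20]$ and vanishes outside twice that interval. By (K), this changes the kernels and their derivatives by less than any power of $h_0$, so we keep their names. For $|\lambda|\le1$, the kernels $M_h$ and $\dot\Gamma_h$ are now supported in $[-\eta/3,\eta/3]$, where $\eta=h_0L^{3/4}$.

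The Gaussian version of the estimation error is

$$
T_\lambda(x)=G(\ell_x),\qquad \ell_x=\ell_{\lambda,x}=\frac{h^{1/2}M_h(x-\cdot)}{\|M\|_2},\qquad S_\lambda=\sup_x|T_\lambda(x)|.
$$

The Gaussian version of $n\,\partial_\lambda{\sf CV}$ is

$$
U_\lambda=D(\lambda)+Q_\lambda,\qquad D(\lambda)=n\langle p,\dot\Gamma_h*p\rangle-\|K\|_2^2/h,
$$

where $Q_\lambda$ is $\iint\dot\Gamma_h(y-y')\,G(dy)G(dy')$ minus its mean.

Let $A=A_\lambda$ be the symmetric operator of this quadratic form. It and its $\lambda$-derivatives have operator norm $O(1)$ and Hilbert–Schmidt norm $O(h^{-1/2})$. Adding $\langle f,\cdot\rangle_P$ to $G$ changes $Q_\lambda$ by

$$
\langle f,Af\rangle_P+2G(Af). \tag{1}
$$

The Fourier transform of $\Gamma$ is $(1-\mathcal FK)^2-1$. Hence those of $\dot\Gamma$ and $\ddot\Gamma$ are $c_K^2\omega^4+O(\omega^6)$ and $4c_K^2\omega^4+O(\omega^6)$. It follows that the moments of $\dot\Gamma$ up to order three vanish, that $D(0)=O(h_0)$, and that throughout $\mathcal H_n$,

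$$
\dot D(\lambda)=(1+o(1))(4e^{4\lambda}+e^{-\lambda})\|K\|_2^2/h_0 .
$$

On the same range, $Q_\lambda$ and $\dot Q_\lambda$ are $\tilde O(h_0^{-1/2})$ whp. Put $W=[-h_0^{0.45},h_0^{0.45}]$ and $\varsigma=5\|K\|_2^2/h_0$. Then, whp,

$$
U_0=\tilde O(h_0^{-1/2}),\qquad \dot U_\lambda\ge c/h_0\ \text{ on }\mathcal H_n,\qquad \dot U_\lambda=(1+o(1))\varsigma\ \text{ on }W. \tag{2}
$$

On this event $U$ has a unique zero $\Delta=\tilde O(h_0^{1/2})$. Otherwise set $\Delta=0$.

In inner products of $\ell_x$ and its rescaled derivatives, replacing $p$ by $p(x)$ and omitting the centering causes an error $O(h_0)$. Put $R=M*M/\|M\|_2^2$ and $q=\langle M,\dot\Gamma*M\rangle/\|M\|_2^2$. Up to $O(h_0)$,

$$
\begin{gathered}
\langle\ell_x,\ell_{x+hv}\rangle_P=p(x)R(v),\qquad
\langle\dot\ell_x,\ell_x\rangle_P=\langle\dot\ell_x,h\partial_x\ell_x\rangle_P=0,\\
\langle\ell_x,A\ell_x\rangle_P=q\,p(x)^2,\qquad
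\langle\dot\ell_x,A\ell_x\rangle_P=-\tfrac52\kappa\|K\|_2^2\,p(x)^2 .
\end{gathered}\tag{3}
$$

The first relation may be differentiated in $v$. For the relations involving $\dot\ell_x$, note that it corresponds to the even kernel $\dot M+M/2$. Writing $\hat M=\mathcal FM$, we have $\hat M(\omega\hat M'+\hat M/2)=\frac12(\omega\hat M^2)'$. Integration by parts in $\omega$ gives
$$\langle M,\dot M+M/2\rangle=0,\qquad \langle\dot\Gamma*M,\dot M+M/2\rangle=-\tfrac12\langle M,\ddot\Gamma*M\rangle .$$
We also use $|R(v)|\le1-c\min(v^2,1)$.

On an interval of length $h_0$, $\mathbb E\sup|T_\lambda|=O(1)$. Suppose a set $E$ is covered by $k$ such intervals, and $p\le p_1$ on $E$ for a constant $p_1>0$. Borell's inequality gives, for $s\asymp\sqrt L$,

$$
P\big(\sup\nolimits_E|T_\lambda|>s\big)\le k\,h_0^{-o(1)}e^{-s^2/(2p_1)}. \tag{4}
$$

In particular, with $I=\{p>\bar p/20\}$,

$$
P\big(\sup\nolimits_{I^c}|T_\lambda|>\sqrt{\bar pL}\big)\le h_0^8. \tag{5}
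$$

Moreover, $S_\lambda/\sqrt{2\bar pL}\to1$ in probability. The upper bound follows from (4). For the lower bound, take $\lfloor h_0^{-1}L^{-2}\rfloor$ points spaced $h_0L$ apart next to a maximizer of $p$. The variances there tend to $\bar p$ and the covariances are negative, so Slepian's inequality applies.

### A.2 High peaks

Fix $x\in I$ and $s>0$. We suppress $\lambda$ when convenient. Let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $\ell_x,\partial_x\ell_x$. The conditions $T(x)=s$ and $T'(x)=0$ read $G(e_k)=u_k$, where
$$u_1=s/\sqrt{p(x)}+O(h_0s),\qquad u_2=O(h_0s).$$
The conditional law of $G$ is that of

$$
G^\circ=G+\langle f,\cdot\rangle_P,\qquad f=\sum_{k=1}^2(u_k-G(e_k))e_k .
$$

Quantities computed from $G^\circ$ carry the same mark. In particular, $\dot T^\circ(x)$ means $G^\circ(\dot\ell_x)$. Let $\phi_x$ be the density of $(T(x),T'(x))$, and put

$$
w=\frac{|T^{\circ\prime\prime}(x)|}{\mathbb E|T^{\circ\prime\prime}(x)|},\qquad
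\mu_\lambda(x,s)=2\phi_x(s,0)\,\mathbb E|T^{\circ\prime\prime}(x)|,\qquad
\rho(s)=\int_I\mu_\lambda(x,s)\,dx .
$$

A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Applied to $\pm T$, this shows that $|T|$ attains $S$ at no more than one point $x^*$ of $I$.

We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4). It states that the expected sum of a weight over the zeros of $T'$ is the integral over $x$ of $\mathbb E[|T''(x)|\cdot\text{weight}\mid T'(x)=0]$ times the density of $T'(x)$ at zero. It extends from continuous to measurable weights because both sides define measures. Thus, for integrable $\Psi$ that is even in $G$,

$$
\mathbb E[\Psi(x^*,S,G);\,x^*\in I]=\int_0^\infty\!\!\int_I\mathbb E\big[w\,1\{S^\circ\le s\}\Psi(x,s,G^\circ)\big]\mu_\lambda(x,s)\,dx\,ds. \tag{6}
$$

By (3), $h^2T^{\circ\prime\prime}(x)$ has mean $sR''(0)+O(h_0s)$ and bounded variance. For $s\asymp\sqrt L$, this gives

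$$
\mu_\lambda(x,s)=(1+o(1))\frac{\sqrt{-R''(0)}}{\pi h}\,\frac s{p(x)}\,e^{-s^2/(2p(x))}. \tag{7}
$$

From now on, $1.9\,\bar pL\le s^2\le10\,\bar pL$. By (5)–(7),

$$
P(|S-s|\le\varepsilon)\le C\varepsilon\rho(s)+h_0^8\qquad(0<\varepsilon\le1/L). \tag{8}
$$

We next separate a peak from the rest of the data. Let $\mathcal J=[x-2\eta,x+2\eta]$, and let $\Pi$ be the orthogonal projection onto functions that are constant outside $\mathcal J$. With an independent copy $G'$, define

$$
\tilde G(f)=G'(\Pi f)+G(f-\Pi f),\qquad
\mathcal N=\{|T^\circ(y)|\le s\text{ for all }|y-x|\le\eta\}.
$$

The process $\tilde G$ has the law of $G$ and does not depend on $(\lambda,s)$. It is independent of $G\circ\Pi$, and hence of $(w,\dot T^\circ(x),\mathcal N)$.

**Lemma 6.** *Uniformly in $x\in I$:*

*(a) $\sup_{\lambda,s}|w1_{\mathcal N}-1|\to0$ in every $L^k$, $k<\infty$.*

*(b) For each $(\lambda,s)$, the events $\{S^\circ\le s\}$ and $\mathcal N\cap\{\tilde S\le s\}$ differ with probability $O(h_0^{0.9})$.*

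*Proof.* (a) Let $\Xi$ be one plus the supremum of the absolute values of $T$ and its first two derivatives in $y/h_0$, over $|y-x|\le\eta$ and $|\lambda|\le1$. Each $L^k$ norm of $\Xi$ is $O(\sqrt{\log L})$. By (3),
$$T^\circ(x+hv)=sR(v)+\varepsilon(v),$$
where $\varepsilon(0)=\varepsilon'(0)=0$ and $|\varepsilon|+|\varepsilon''|\le C\Xi$. Hence $|\varepsilon(v)|\le C\Xi\min(v^2,1)$, and $\mathcal N$ holds whenever $\Xi\le c\sqrt L$. Also $|w-1|\le C\Xi/\sqrt L$.

(b) If $|y-x|>3\eta$, then $\Pi\ell_y=-1_{\mathcal J}\,P\ell_y/P(\mathcal J^c)$ modulo constants. Both $P\ell_y$ and the norm of $1_{\mathcal J}$ are $\tilde O(h_0^{1/2})$. Thus $T^\circ-\tilde T=\tilde O(h_0)$ on this region, whp.

If $\eta<|y-x|\le3\eta$, the supports of $\ell_x$ and $\ell_y$ are disjoint. Then $\langle e_k,\ell_y\rangle_P=O(h_0)$, so $T^\circ-T=\tilde O(h_0)$ there, whp.

By (4), $|T|$ or $|\tilde T|$ exceeds $s-1$ within distance $3\eta$ of $x$ with probability at most $h_0^{0.95-o(1)}$. By (7) and (8), the same bound holds for the event $|\tilde S-s|\le\tilde O(h_0)$. Outside these exceptional events, the two events in (b) coincide. ∎

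**Lemma 7.** *If $P(S_\lambda\le t)=1-\alpha+o(1)$, then*
$$t\sim\sqrt{2\bar pL},\qquad \rho(t)\sim\theta t/\bar p.$$
*The measure $\mu_\lambda(x,t)\,dx/\rho(t)$ concentrates on $\{p>\bar p-\varepsilon\}$ for every $\varepsilon>0$. On the event $x^*\in I$, $S_\lambda$ has density $(1-\alpha+o(1))\rho(t)$ at all points $t+o(L^{-1/2})$.*

*Proof.* The first claim follows from Section A.1, and the concentration follows from (7).

By (6), Lemma 6 and independence, the density at $s$ is $\rho(s)\{P(S\le s)+o(1)\}$. Integrate this relation from $t$ to $\sqrt{10\bar pL}$, using (4) and (5) for the omitted events. We obtain

$$
\theta\sim\int_t^{\sqrt{10\bar pL}}\rho(s)\,ds\sim\frac{\sqrt{-R''(0)}}{\pi h}\int_Ie^{-t^2/(2p(x))}dx\sim\frac{\bar p}t\rho(t).
$$

Finally, (7) gives $\rho(s)\sim\rho(t)$ for $s=t+o(L^{-1/2})$, and then (8) gives $P(S\le s)\to1-\alpha$. ∎

### A.3 The effect of selection

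Fix a smooth nonincreasing function $\chi_0$ equal to one on $(-\infty,-1]$ and zero on $[1,\infty)$. Put $\chi=\chi_0(\cdot/h_0^2)$. Define $t_\lambda$ and the smoothed coverage indicator $\Phi_\lambda$ by

$$
\Phi_\lambda=\chi(S_\lambda-t_\lambda),\qquad\mathbb E\Phi_\lambda=1-\alpha .
$$

By (8), Lemma 7 applies to $t_\lambda$. The function $\mathbb E\chi(S_\lambda-t)$ is Lipschitz in $\lambda$, and its $t$-derivative near $t_\lambda$ has order $\sqrt L$. Thus $t_\lambda$ is uniquely defined and Lipschitz.

**Lemma 8.** *We have $\dot t_\lambda=o(1)$ almost everywhere, and*
$$
\mathbb E\Phi_\Delta=1-\alpha-\{2\kappa\bar p(1-\alpha)\theta+o(1)\}h_0L.
$$

*Proof.* **Differentiating in the bandwidth.** For almost every $\lambda$, we have $\mathbb E\dot\Phi_\lambda=0$ and
$$\dot\Phi_\lambda=\chi'(S_\lambda-t_\lambda)\{{\rm sign}(T(x^*))\dot T(x^*)-\dot t_\lambda\}.$$
Put
$$\zeta=\dot T^\circ(x)-\dot t_\lambda,\qquad d\nu_\lambda=-\chi'(s-t_\lambda)\mu_\lambda(x,s)\,dx\,ds.$$
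The mass of $\nu_\lambda$ has order $\sqrt L$. For even $\Psi(G)\in[0,1]$, (5) and (6) give

$$
\mathbb E[\dot\Phi_\lambda\Psi]=-\int\mathbb E\big[w\zeta1\{S^\circ\le s\}\Psi(G^\circ)\big]d\nu_\lambda+O\big(h_0^2(1+|\dot t_\lambda|)\big).
$$

By (3), $\dot T^\circ(x)$ has mean $\tilde O(h_0)$ and bounded variance. Taking $\Psi=1$ and using Lemma 6 with the independence of $\tilde G$ yields $\dot t_\lambda=o(1)$.

Lemma 6(b), (8) and Hölder's inequality now give

$$
\mathbb E[\dot\Phi_\lambda\Psi]=-\int\mathbb E\big[w\zeta1_{\mathcal N}1\{\tilde S_\lambda\le t_\lambda\}\Psi(G^\circ)\big]d\nu_\lambda+O(h_0^{0.8}). \tag{9}
$$

On the event (2), $\lambda<\Delta$ exactly when $U_\lambda<0$. Therefore

$$
\mathbb E\Phi_\Delta-(1-\alpha)=\int_W\mathbb E[\dot\Phi_\lambda1\{U_\lambda<0\}]\,d\lambda+o(h_0). \tag{10}
$$

**Cancellation.** With $\Psi=1$, (9) and independence show that
$$\int\mathbb E[w\zeta1_{\mathcal N}]\,d\nu_\lambda=O(h_0^{0.8}).$$
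Consequently, we may subtract from $\Psi(G^\circ)$ in (9) any fixed function of $\tilde G$ with values in $[0,1]$.

Put $V_\lambda=\tilde U_\lambda+qt_0^2$ and $d_\lambda=U_\lambda^\circ-V_\lambda$. Since $h_0^{0.8}|W|=o(h_0)$, the right side of (10) is

$$
-\int_W\!\int\mathbb E\Big[w\zeta1_{\mathcal N}1\{\tilde S_\lambda\le t_\lambda\}\big(1\{V_\lambda+d_\lambda<0\}-1\{V_\lambda<0\}\big)\Big]d\nu_\lambda\,d\lambda+o(h_0). \tag{11}
$$

**The effect of a peak on the criterion.** Write $s=t_\lambda+v$ with $|v|\le h_0^2$, and fix $(x,v)$. The remainder bounds below hold for the supremum over $\lambda\in W$, uniformly in $(x,v)$. By (1),

$$
Q^\circ_\lambda-Q_\lambda=u_1^2\langle e_1,Ae_1\rangle_P+2u_1\xi+O_{L^2}(1),
$$
where
$$
\xi=G\Big(Ae_1-\sum_k\langle e_k,Ae_1\rangle_Pe_k\Big).
$$
By (3), the first term equals $qs^2+\tilde O(h_0)=qt_0^2+o(1)$.

Next, $Q_\lambda-\tilde Q_\lambda$ is a difference of two centered quadratic forms with operator $A-({\rm Id}-\Pi)A({\rm Id}-\Pi)$. Its Hilbert–Schmidt norm is at most $2\|\Pi A\|_{HS}$, and
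$$
\|\Pi A\|_{HS}^2\le\int_{\mathcal J}\!\int\dot\Gamma_h(y-y')^2\,dP(y)\,dP(y')+O(1)=O(L^{3/4}).
$$
The same bound holds for $\dot A$. Hence

$$
d_\lambda=2u_1\xi+O_{L^2}(L^{3/8}).
$$

**Integrating over the bandwidth.** Put
$$
a_\lambda=\frac{\mu_\lambda(x,s)}{\mu_0(x,t_0)}\,w\zeta1_{\mathcal N}1\{\tilde S_\lambda\le t_\lambda\}.
$$
Let $a=\dot T^\circ(x)1\{\tilde S_0\le t_0\}$ and $d=2u_1\xi$, both evaluated at $(\lambda,s)=(0,t_0)$.

The ratio of intensities tends to one by (7). By (8), the indicator $1\{\tilde S_\lambda\le t_\lambda\}$ is constant on $W$ with probability tending to one. Lemma 6(a) and smoothness in $\lambda$ therefore give

$$
\varepsilon_1:=\sup_W|a_\lambda-a|=o_{L^2}(1),\qquad
\varepsilon_2:=\sup_W|d_\lambda-d|=o_{L^2}(\sqrt L).
$$

By (2), whp $V_\lambda$ has slope $(1+o(1))\varsigma$ on $W$ and vanishes at a point that is $\tilde O(h_0^{1/2})$. Thus, whp,

$$
\int_Wa_\lambda\big(1\{V_\lambda+d_\lambda<0\}-1\{V_\lambda<0\}\big)d\lambda
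=-\frac{(1+o(1))ad+O\big(|a|\varepsilon_2+\varepsilon_1|d|+\varepsilon_1\varepsilon_2\big)}\varsigma .
$$

The exceptional event is negligible by the Cauchy–Schwarz inequality. Since $-\chi'(v)\,dv$ is a probability measure, (11) equals

$$
\frac1\varsigma\int_I\big\{\mathbb E[ad]+o(\sqrt L)\big\}\mu_0(x,t_0)\,dx+o(h_0).
$$

Because $\dot\Gamma_h*p=O(h^4)$, the function $Ae_1$ is within $O(h^4)$ of the range of $\Pi$. Up to this error, the pair $(\dot T^\circ(x),\xi)$ is independent of $\tilde G$. By (3),

$$
\mathbb E[ad]=2(1-\alpha)u_1\langle\dot\ell_x,Ae_1\rangle_P+o(\sqrt L)
=-5\kappa\|K\|_2^2(1-\alpha)\,t_0\,p(x)+o(\sqrt L).
$$

Lemma 7 gives $\int_Ip(x)\mu_0(x,t_0)\,dx\sim\theta t_0$ and $t_0^2\sim2\bar pL$. This proves the lemma. ∎

### A.4 Reduction to the Gaussian model

Let $F_n$ be the empirical distribution function and $\mathbb G_n$ the empirical process. By Komlós, Major and Tusnády (1975), the sample and $\mathbb B$ can be constructed so that, whp,
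$$\|\sqrt n(F_n-F)-\mathbb B\circ F\|_\infty\le Cn^{-1/2}\log n.$$
On this event, simultaneously for all $f$ of bounded variation,

$$
|\mathbb G_n(f)-G(f)|\le{\sf TV}(f)\,\tilde O(h_0^{5/2}). \tag{12}
$$

Put $\hat\lambda=\log(\hat h/h_0)$ and $S_\lambda^*=\sqrt{nh}\,\|\hat p^*_{\tau,h}-\hat p_{\tau,h}\|_\infty/\|M\|_2$.

**Lemma 9.** *With high probability, the following hold simultaneously for $|\lambda|\le1$.*

*(a) $\sup_x\big|\sqrt{nh}\,(\hat p_{\tau,h}(x)-p(x))/\|M\|_2-T_\lambda(x)\big|=\tilde O(h_0^2)$.*

*(b) $\hat\lambda-\Delta=\tilde O(h_0^{3/2})$.*

*(c) For some $\varepsilon=\tilde O(h_0^{3/2})$ and all $t\ge1.1\sqrt{\bar pL}$,*
$$
P(S_\lambda\le t-\varepsilon)-h_0^7\le P^*(S_\lambda^*\le t)\le P(S_\lambda\le t+\varepsilon)+h_0^7 .
$$

*Proof.* (a) The kernel $M$ has order at least four, so the standardized bias is $O(\sqrt{nh}\,h^4)=O(h_0^2)$. Apply (12) with ${\sf TV}(\ell_x)=O(h^{-1/2})$.

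(b) Put $\mathcal V(f)=n^{-2}\sum_{i,j}f(X_i-X_j)$. Then
$$
{\sf CV}(h)=\mathcal V(\Gamma_h)+\frac{2K(0)}{(n-1)h}-\frac{2\,\mathcal V(K_h)}{n-1},
$$
and
$$
n\mathcal V(\dot\Gamma_h)=n\langle p,\dot\Gamma_h*p\rangle+2\sqrt n\,\mathbb G_n(\dot\Gamma_h*p)+\mathbb G_n(\dot\Gamma_h*\mathbb G_n).
$$
The following bounds hold whp, uniformly on $\mathcal H_n$.

- The linear term is $\tilde O(h_0^{1/2})$, since ${\sf TV}(\dot\Gamma_h*p)=O(h^3)$.
- The quadratic term differs from its Gaussian version by $(\mathbb G_n-G)(\dot\Gamma_h*(\mathbb G_n+G))$. The function here has variation $\tilde O(h_0^{-3/2})$, so the difference is $\tilde O(h_0)$.
- The Gaussian version has mean $-\Gamma(0)/h+O(h^4)$, and $\Gamma(0)+2K(0)=\|K\|_2^2$.
- $\mathcal V(\dot K_h)=\tilde O(h_0^2)$, since $\dot K$ has integral zero and is even.

Thus $n\,\partial_\lambda{\sf CV}=U_\lambda+\tilde O(h_0^{1/2})$ on $\mathcal H_n$. Now (2) proves (b).

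(c) Conditionally on the data, the bootstrap empirical process is a uniform empirical process composed with $F_n$. Couple it to a Brownian bridge $\mathbb B^*$ as above. Up to $\tilde O(h_0^2)$, the standardized bootstrap process is then a copy of $T_\lambda$ minus
$$
\mathcal D(x)=\int\ell_x'(y)\{\mathbb B^*(F_n(y))-\mathbb B^*(F(y))\}\,dy .
$$
Let $d_n=\|F_n-F\|_\infty=\tilde O(h_0^{5/2})$. The bracketed increments at $y$ and $y'$ have covariance at most
$$d_n1\{|F(y)-F(y')|\le2d_n\}+d_n^2$$
in absolute value.

For every $x$, this gives ${\sf Var}^*\mathcal D(x)\le Cd_n/h$. For $x\in I$, the density is bounded below on the support of $\ell_x$, so ${\sf Var}^*\mathcal D(x)\le Cd_n^2/h^2$. The process $\mathcal D$ has a Lipschitz constant polynomial in $n$ whp. A polynomial net in $(\lambda,x)$ therefore gives
$$\sup\nolimits_I|\mathcal D|=\tilde O(h_0^{3/2}),\qquad \sup\nolimits_{\mathbb R}|\mathcal D|=o(1).$$
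Combine these bounds with (5). ∎

**Proof of Theorem 1.** *The band.* Define $t_\lambda^\pm$ and $\Phi^\pm_\lambda$ as in Section A.3, at levels $1-\alpha\pm h_0^{5/4}$. By (8) and Lemma 9(c), whp the standardized bootstrap quantile lies in
$$[t_\lambda^-+h_0^{1.4},\ t_\lambda^+-h_0^{1.4}]\qquad\text{for all }|\lambda|\le1.$$
Also, $S_\lambda-t_\lambda^\pm$ has Lipschitz constant $\tilde O(1)$ whp. Lemma 9(a) and (b) now give, whp,

$$
\Phi_\Delta^-\le1\{p(x)\in\hat C(x)\ \forall x\}\le\Phi_\Delta^+ .
$$

Lemma 8 is uniform in $\alpha$, so (i) follows.

The same sandwich holds at any fixed $|\lambda|\le1$, where $\mathbb E\Phi_\lambda^\pm=1-\alpha\pm h_0^{5/4}$. Conditioning on an independent $\hat h$ proves (iii).

For Remark 2, the correction raises $t_\lambda$ by $(\kappa\bar p+o(1))h_0t_\lambda$. By Lemma 7, this amounts to raising the level by $\{2\kappa\bar p(1-\alpha)\theta+o(1)\}h_0L$. The same sandwich applies at the raised level.

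*The interval.* Let $e_\lambda$ be $\ell_{\lambda,x}$ normalized to have unit norm, and put $Z_\lambda=G(e_\lambda)$. Applying (12) to $M$ and $M^2$ shows that $\hat\sigma_h(x)$ has relative error $\tilde O(h_0^2)$. By Lemma 9, the studentized statistic is $Z_\Delta+\tilde O(h_0^{3/2})$ whp.

It therefore suffices to expand $\mathbb Eg(Z_\Delta)$ for $g(s)=\chi(|s|-z\pm h_0^{5/4})$. Put $\psi=\chi(\cdot/h_0)$. As in (10),

$$
\mathbb Eg(Z_\Delta)-\mathbb Eg(Z_0)=\int_W\mathbb E[g'(Z_\lambda)G(\dot e_\lambda)\psi(U_\lambda)]\,d\lambda+o(h_0).
$$

Here replacing $1\{U_\lambda<0\}$ by $\psi(U_\lambda)$ affects only a set of $\lambda$ of length $O(h_0^4)$, by (2).

Since $\dot e_\lambda\perp e_\lambda$, Gaussian integration by parts turns the integrand into

$$
2\int g'(s)\varphi(s)\,\mathbb E\big[\psi'(U_\lambda)G(A_\lambda\dot e_\lambda)\mid Z_\lambda=s\big]\,ds .
$$

Represent the conditional law by $G+(s-Z_\lambda)\langle e_\lambda,\cdot\rangle_P$. By (1), this changes $U_\lambda$ and its $\lambda$-derivative by $\tilde O(1)$ whp. Hence
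$$\int_W\psi'(U_\lambda)\,d\lambda=-(1+o(1))/\varsigma.$$
The other factor varies by $o_{L^2}(1)$ over $W$. By (3), its mean is $-\frac52\kappa\|K\|_2^2\,p(x)\,s+o(1)$. Consequently,

$$
\mathbb Eg(Z_\Delta)-\mathbb Eg(Z_0)=\kappa p(x)h_0\int g'(s)\,s\varphi(s)\,ds+o(h_0)=-2\kappa p(x)z\varphi(z)h_0+o(h_0).
$$

Since $\mathbb Eg(Z_0)=1-\alpha+o(h_0)$, this proves (ii). ∎

## Appendix B. Proofs for linear smoothers

**Proof of Theorem 2.** For a function on $\{0,1\}^n$, let $\partial_i$ denote its value at $\sigma_i=1$ minus its value at $\sigma_i=0$. Under $\mathbb E_s$, the $\sigma_i$ are independent Bernoulli$(s)$.

*Sensitivity.* We first adapt Kane's argument. Let $F=\max_{j\le J}B_j$, where each $B_j$ is $\{0,1\}$-valued and depends on a set $E_j$ of at most $m$ coordinates. Suppose $B_j$ is monotone in coordinate $i$, with direction $\eta_{ji}\in\{\pm1\}$.

Put $F_j=\max_{k\le j}B_k$, $F_0=0$ and $D_j=F_j-F_{j-1}$. Then

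$$
|\partial_iF_j|-|\partial_iF_{j-1}|\le1\{i\in E_j\}\,\eta_{ji}\,\partial_iD_j .
$$

To check this, consider an edge in direction $i$. If $B_j$ vanishes at both ends, both sides are zero. Otherwise, if $i\notin E_j$, then $F_j=1$ at both ends. If $i\in E_j$, then $F_j=1$ at the end favored by $\eta_{ji}$, so $|\partial_iF_j|=\eta_{ji}\partial_iF_j$.

Let $V_j=\sum_{i\in E_j}\eta_{ji}(\sigma_i-s)$. We have $s(1-s)\mathbb E_s\partial_iD_j=\mathbb E_s[D_j(\sigma_i-s)]$, and the $D_j$ are indicators of disjoint sets. Therefore

$$
\sum_i\mathbb E_s|\partial_iF|\le\frac{\mathbb E_s\max(0,V_1,\dots,V_J)}{s(1-s)}
\le\sqrt{\frac{2m\log(J+1)}{s(1-s)}}+\frac{\log(J+1)}{3s(1-s)}. \tag{13}
$$

The last step is Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Corollary 2.6).

*Interpolation.* Let $Z^\sigma$ have coordinate $Z_i$ if $\sigma_i=1$, and $Z_i'$ otherwise. For fixed signs $c_\lambda\in\{\pm1\}$, put
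$$g_\lambda(\sigma)=c_\lambda1\{Z^\sigma\in\mathcal A_\lambda\},\qquad \phi(s)=\mathbb E\,\mathbb E_s\,g_{\hat\lambda(Z)}.$$
For a suitable choice of signs, the quantity to be bounded is $\phi(1)-\phi(0)$. Moreover,
$$\phi'(s)=\sum_i\mathbb E\,\mathbb E_s\,\partial_ig_{\hat\lambda(Z)}.$$

Exchanging $Z_i$ and $Z_i'$ preserves the law and reverses the sign of $\partial_ig_\lambda$. It also exchanges $\hat\lambda(Z)$ and $\hat\lambda(Z^{(i)})$. Hence the event $\hat\lambda(Z)=\hat\lambda(Z^{(i)})$ contributes zero to the $i$th term.

Let $\mathcal U$ be the event defining $\iota$. It does not depend on $\sigma$, so

$$
|\phi'(s)|\le\mathbb E\Big[1_{\mathcal U}\sum_i\mathbb E_s|\partial_ig_{\hat\lambda(Z)}|\Big].
$$

Given $(Z,Z')$, the indicator of $Z^\sigma\notin\mathcal A_{\hat\lambda(Z)}$ has the form covered by (13). Integrate (13) over $[1/n,1-1/n]$, and use the trivial bound $n$ elsewhere. ∎

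**Proof of Theorem 3.** Put $N=n/m$. We may assume that $n$, and hence $\beta$, is large.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Under (R), for any matrix $B$ and $u\ge1$,
$$|\epsilon^TB\epsilon-\mathbb E\epsilon^TB\epsilon|\le C(\|B\|_F\sqrt u+\|B\|_{op}u)$$
with probability at least $1-2e^{-u}$.

After subtracting the common term $\|\epsilon\|_2^2$, the criterion is
$$
\mathcal C_\lambda(\epsilon)={\rm const}_\lambda+2a_\lambda^T\epsilon+\epsilon^TA_\lambda\epsilon,\qquad a_\lambda=(I_n-H_\lambda)^T(I_n-H_\lambda)\mathbf r.
$$
By (L) and (B), $\|a_\lambda\|_\infty\le2\beta^2/\sqrt m$. The entries of $A_\lambda$ are at most $3\beta^2/m$ in absolute value, and its absolute row sums are at most $3\beta^2$. It follows that its rows have Euclidean norm at most $3\beta^2/\sqrt m$, and
$$\|A_\lambda\|_{op}\le3\beta^2,\qquad \|A_\lambda\|_F\le3\beta^2\sqrt N.$$

*Instability requires a near tie.* For distinct $\lambda,\lambda'$, write
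$$\bar a=a_{\lambda'}-a_\lambda,\qquad A=A_{\lambda'}-A_\lambda,\qquad g=\bar a+A\epsilon.$$
The difference $D=\mathcal C_{\lambda'}-\mathcal C_\lambda$ satisfies

$$
D(\epsilon+v)=D(\epsilon)+2g^Tv+v^TAv. \tag{14}
$$

There is an event $\mathcal G$ of probability at least $1-1/n$ on which, for all pairs,

$$
\|\epsilon\|_\infty^2\le C\beta,\qquad\|g\|_\infty\le\frac{C\beta^{5/2}}{\sqrt m},\qquad|g^T\epsilon|\le C\beta^3N,\qquad\|g\|_2^2\ge\frac{cN}\beta .
$$

The first three bounds follow from sub-Gaussian tails and Hanson–Wright. For the last, let $\Pi$ project onto the orthogonal complement of $\bar a$. Then $\|g\|_2\ge\|\Pi A\epsilon\|_2$, and
$$\mathbb E\|\Pi A\epsilon\|_2^2\ge c_0(\|A\|_F^2-\|A\|_{op}^2).$$
The Hanson–Wright deviation is $O(\beta^{5/2}\|A\|_F+\beta^5)$. This is negligible because $\|A\|_F^2\ge N/\beta\ge\beta^{19}$.

Put $\gamma=\beta^4/\sqrt m$. Let $\mathcal T$ be the event that some $\lambda'\ne\hat\lambda$ has $\mathcal C_{\lambda'}-\mathcal C_{\hat\lambda}\le\gamma$. On $\mathcal G\cap\{\|\epsilon'\|_\infty^2\le C\beta\}$, replacing one error changes every $D$ by at most $C\beta^3/\sqrt m<\gamma$. Hence

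$$
\iota\le P(\mathcal T\cap\mathcal G)+2/n. \tag{15}
$$

*Resampling causes little regret.* Independently replace each $\epsilon_i$ by $\epsilon_i'$ with probability
$$t=\beta^2\gamma^2/N=\beta^{10}/n.$$
Call the result $\epsilon+v$. It has the law of $\epsilon$. Therefore, with $\hat\lambda=\hat\lambda(\epsilon)$,

$$
\mathcal R:=\mathbb E\big[\mathcal C_{\hat\lambda}(\epsilon+v)-\min_\lambda\mathcal C_\lambda(\epsilon+v)\big]
=\mathbb E\big[\mathcal C_{\hat\lambda}(\epsilon+v)-\mathcal C_{\hat\lambda}(\epsilon)\big].
$$

Write $\mathcal C_\lambda-\mathbb E\mathcal C_\lambda=\mathcal L_\lambda+\mathcal Q_\lambda$, where $\mathcal Q_\lambda=\sum_{i\ne j}A_{\lambda,ij}\epsilon_i\epsilon_j$. Then
$$
\mathbb E[\mathcal C_\lambda(\epsilon+v)\mid\epsilon]-\mathcal C_\lambda(\epsilon)=-t\mathcal L_\lambda-(2t-t^2)\mathcal Q_\lambda .
$$
The same tail bounds as before give

$$
\mathcal R\le2t\,\mathbb E\max_\lambda(|\mathcal L_\lambda|+|\mathcal Q_\lambda|)\le Ct\beta^3\sqrt N. \tag{16}
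$$

*A near tie causes regret.* Condition on $\epsilon\in\mathcal T\cap\mathcal G$, and take the pair $(\hat\lambda,\lambda')$ forming the near tie. The variables $w_i=v_i+t\epsilon_i$ are independent and centered, with
$$\mathbb Ew_i^2\ge c_0t,\qquad \mathbb Ew_i^4\le Ct\beta^2.$$
Hence $s^2:={\sf Var}(g^Tw)\ge c_0t\|g\|_2^2\ge c\beta\gamma^2$, and
$$
\mathbb E(g^Tw)^4\le3s^4+C\beta^2\|g\|_\infty^2s^2\le Cs^4 .
$$
By Hölder's inequality,
$$\mathbb E(g^Tw)_-=\tfrac12\mathbb E|g^Tw|\ge c\beta^{1/2}\gamma.$$

The remaining terms in (14) are smaller. Using $\mathbb E|v_i|^k\le Ct\beta^{k/2}$ for $k=1,2$, together with $tm\le1$ and $m\ge\beta^{20}$, we get
$$
2t|g^T\epsilon|+\mathbb E|v^TAv|\le C\beta^3(tN+t^2n)\le C\beta^5\gamma^2\le\gamma .
$$
Since $D(\epsilon)\le\gamma$, the conditional regret is at least
$$\mathbb E\,D(\epsilon+v)_-\ge2c\beta^{1/2}\gamma-2\gamma\ge\gamma.$$
Combining this with (16) gives

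$$
P(\mathcal T\cap\mathcal G)\le\mathcal R/\gamma\le C\beta^9/\sqrt n .
$$

Now apply (15). ∎

**Proof of Theorem 4.** Part (i) follows from Theorems 2 and 3, with $J=2|\mathbb D|$ and at most $\beta m$ observations in each constraint.

For (ii), we use three bounds from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1, Section 4 and Lemma A.1). They concern probabilities of rectangles in $\mathbb R^J$, for centered vectors whose coordinates have unit variance. We may take $J\ge3$ by repeating coordinates.

- If the vector is $n^{-1/2}$ times a sum of independent vectors whose coordinates have sub-Gaussian norm at most $B$, and whose averaged third and fourth absolute moments are at most $B$ and $B^2$, then the Gaussian approximation error is at most $C(B^2\log^7(Jn)/n)^{1/6}$.
- Changing a Gaussian covariance matrix by at most $\delta$ entrywise changes these probabilities by at most $C\delta^{1/3}\log^{2/3}J$.
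- Moving the faces of a rectangle by at most $\delta$ changes its Gaussian probability by at most $C\delta\sqrt{\log J}$.

By (W), ${\sf Var}\,\tilde r_\lambda(x)\ge c_0/(\beta m)$. The standardized weights therefore have bounded Euclidean norm and entries at most $C\beta^{3/2}/\sqrt m$. The first bound applies with $B=C\beta^{3/2}\sqrt{n/m}$.

By (L) and (B), with probability $1-O(1/n)$, all residuals of all candidates are within $C\beta^{3/2}/\sqrt m$ of the errors. By Hanson–Wright, all standardized bootstrap covariances are then within $C\beta^3/\sqrt m$ of the true ones, again with probability $1-O(1/n)$.

On this event, the second bound places every candidate's bootstrap quantile between nonrandom Gaussian quantiles $s_\lambda^\pm$ of levels $1-\alpha\pm C\beta^Cm^{-1/6}$. If these levels are outside $(0,1)$, the claim is trivial.

By the first and third bounds, the bands with half-widths $s_\lambda^\pm$ have coverage
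$$1-\alpha+O\big(\beta^C(m^{-1/6}+b_n)\big).$$
The bootstrap band lies between the two selected bands. Applying (i) to both proves (ii). ∎

**Proof of Corollary 5.** Take $m=n^{4/5}$, and let $\beta$ be a sufficiently large power of $\log n$. In Example 2, write $h=1/k$. Here $\tilde O$ hides powers of $\log n$.

*Weights and bias.* In both examples, the rescaled local Gram matrices are uniformly positive definite, also after deleting one observation. The weights are therefore $O(1/(nh))$, vanish beyond distance $O(h)$, and reproduce polynomials of the fitted degree. This gives (L) and the weight conditions in (W). It also gives $\|\mathbf r-H_\lambda\mathbf r\|_\infty=O(h^2)$, which is (B).

In Example 1, the interior local linear weights have second moment $c_Kh^2\{1+O(1/(nh))\}$. Thus in both examples $\tilde r_\lambda$ has bias $O(h^{2+\delta_0}+h/n)$, and $b_n=\tilde O(n^{-\delta_0/5})$.

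The weights are $O(n)$-Lipschitz in $x$, within each bin in Example 2. Replacing $\mathbb D$ by a grid of mesh $n^{-4}$ changes the suprema of the error and of its bootstrap version by $\tilde O(n^{-2})$, with probability $1-O(1/n)$. This is absorbed in the proof of Theorem 4. It remains to check (S).

*Example 1.* For $x_i\in[1/3,2/3]$ and $j\neq i$, symmetry of the design and a Riemann sum give
$$
A_{h,ij}=n^{-1}\Gamma_h(x_i-x_j)+O((nh)^{-2}),
$$
where $\Gamma=K*K-2K$. Both $A_{h,ij}$ and $\Gamma_h(x_i-x_j)$ vanish beyond distance $2h$. Hence
$$
\|A_h-A_{h'}\|_F\ge\tfrac12\|\Gamma_h-\Gamma_{h'}\|_2-o(1)\ge\tfrac12\|\Gamma\|_2\,|h^{-1/2}-h'^{-1/2}|-o(1).
$$
Since $\int\Gamma=-1$, we have $\|\Gamma\|_2>0$. The spacing of the grid now gives (S).

*Example 2.* Let $P_k$ be the projection onto piecewise linear functions on $k$ bins. The leave-one-out formula is
$$I_n-H_k={\rm diag}(1-P_{k,ii})^{-1}(I_n-P_k).$$
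It gives $\|H_k-P_k\|_F=\tilde O(\sqrt n/m)=o(1)$, and so $\|A_k+P_k\|_F=o(1)$.

Let $k>k'$. The numbers $jk'/k$ modulo one, $1\le j\le k$, are uniformly distributed over a cyclic group of order at least two. At least a third of them lie in $[1/4,3/4]$. For these $j$, the knot $j/k$ is at distance at least $1/(4k)$ from every knot of the $k'$-bin partition.

Let $f_j$ be the indicator of the $j$th of the $k$ bins, normalized to have unit Euclidean norm. Within distance $1/(4k)$ of $j/k$, it is a step function of height comparable to $\sqrt{k/n}$, whereas $P_{k'}f_j$ is linear. Thus $\|f_j-P_{k'}f_j\|_2^2\ge c$. The $f_j$ are orthonormal and fixed by $P_k$, so
$$\|P_k-P_{k'}\|_F^2\ge ck/3.$$
This gives (S).

Theorem 4(ii) now yields the bound $\tilde O(n^{-1/10}+n^{-2/15}+n^{-\delta_0/5})$. ∎
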